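# Transporting past gradients at the optimal rate when the Hessians differ

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of implicit gradient transport is known to be a linearly decaying bias plus an $O(1/t)$ variance when all sample functions are quadratics with the same Hessian. We allow the Hessians to differ and determine the best possible linear rate. Let $\kappa$ be the condition number, and let $\chi_{1/2}$ be a variance of the sample Hessians in which each direction is weighted by the square root of its curvature. Combining transport with $O(\log\kappa)$ momentum buffers reduces the bias by a constant factor every $O(\sqrt\kappa+\chi_{1/2}\log\kappa)$ samples. The variance is within any prescribed factor $1+\eta$ of the Cramér–Rao value. The method has a constant stepsize and computes one gradient per sample. We prove a lower bound for all randomized algorithms that matches this rate, logarithm included. For Gaussian least squares with eigenvalues $j^{-2}$ in dimension $d$, the time constant is $O(d\log^2 d)$, against $d^{3/2}$ in the bound for accelerated stochastic gradient.

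## 1 Introduction

Consider the problem
$$\theta^*=\arg\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta)=E_x[f(\theta,x)],$$
in the online regime. Independent samples $x$ arrive one at a time, and each provides one gradient $g(\theta,x)=\nabla_\theta f(\theta,x)$ at a point of our choice. We take $f$ to be quadratic, with Hessian $\mu I\preceq H\preceq LI$ and $\kappa=L/\mu$.

Arnold et al. [1] introduced implicit gradient transport (IGT), which keeps an average of old gradients up to date by evaluating the new gradient at an extrapolated point. Their main result, Proposition 3.1, assumes that every sample has Hessian $H$ and that the noise covariance is at most $BI$. For a constant stepsize and $t>2\kappa$, it gives
$$E\|\theta_t-\theta^*\|^2\le\Big(1-\frac1\kappa\Big)^{2t}\|\theta_0-\theta^*\|^2+(2+2\log\kappa)^2\,\frac{dB}{\mu^2t}.\tag{1}$$
They name two weaknesses of this result: the dependence on $\kappa$ and the equality of the Hessians.

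With equal Hessians the noise is additive, and acceleration is well understood. Arnold et al. analyze a heavy ball variant. Aybat et al. [2] obtain the optimal order for both terms. Pasechnyuk-Vilensky and Takáč [15] minimize the noise response among linear methods with the exact Chebyshev bias.

Equal Hessians, however, exclude even linear regression. When the Hessians differ, the noise grows with the error and feeds back into it, which limits acceleration. To our knowledge, the best general rate for regression with nearly linear memory is that of Jain et al. [8], the geometric mean of two condition numbers.

We prove a bound of the form (1) for unequal Hessians. It is never worse in order than that geometric mean and can be polynomially better. We also show that its rate cannot be improved. There are three ingredients:

a) The transport formula of [1], applied from an anchor as in streaming SVRG [7], separates the noise at the optimum from the noise in the Hessians.

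b) Momentum buffers at geometrically spaced time scales, as in aggregated momentum [13], control the noise in the Hessians at all curvatures at once. The underlying idea is close to Yarotsky's corner gradient descent [17].

c) Carleman's resolvent inequality [3], averaged over a suitable curve in the complex plane, gives the lower bound.

## 2 Momentum and other approaches to unequal Hessians

### 2.1 Measuring the spread of the Hessians

**Assumption 2.1.** The sample gradients have the form
$$g(\theta,x)=H_x(\theta-\theta^*)+\epsilon_x,\qquad E[H_x]=H,\quad E[\epsilon_x]=0,\quad 0\prec\mu I\preceq H\preceq LI,$$
where $H_x$ and $\epsilon_x$ have finite second moments.

The matrix $H_x$ may be indefinite and may be correlated with $\epsilon_x$. We write $\Xi_x=H_x-H$.

Errors are measured by $\|u\|_W^2=u^\top Wu$, where $W$ is any positive definite matrix commuting with $H$. The choice $W=I$ gives the criterion in (1), and $W=H$ gives twice the excess loss. Define
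$$V=E\|H^{-1}\epsilon_x\|_W^2 .$$
Then $V/t$ is the Cramér–Rao value. It is the asymptotic error of iterate averaging [16] and is locally asymptotically minimax [6].

For $r\in[0,1]$, let $\chi_r$ be the smallest number such that
$$E\big\|(H/\mu)^{r/2}H^{-1}\Xi_xu\big\|_W^2\le\chi_r\|u\|_W^2\qquad\text{for all }u.\tag{2}$$
These numbers vanish when the Hessians are equal. The spectral bounds and the Cauchy–Schwarz inequality give
$$\chi_0\le\chi_{1/2}\le\sqrt{\chi_0\chi_1}\le\chi_1\le\kappa\chi_0 .\tag{3}$$

Our running example is *Gaussian least squares*, with $W=H$. A sample is a mini-batch of $b$ independent inputs $a_j\sim N(0,H)$. The labels are $a_j^\top\theta^*$ plus independent centered noise of variance $\sigma^2$. Thus $H_x=\frac1b\sum_ja_ja_j^\top$. For a standard Gaussian $z$ and a symmetric $Q$, we have $E[(zz^\top-I)Q(zz^\top-I)]=(\operatorname{tr}Q)I+Q$. It follows that
$$\chi_r=\frac{\operatorname{tr}H^r+\|H\|^r}{b\,\mu^r},\qquad V=\frac{\sigma^2d}{b}.\tag{4}$$

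### 2.2 Known rates

We say that a method has *time constant* $N$ if its bias decays like $e^{-ct/N}$.

Consider least squares with one input $a$ per sample, of arbitrary distribution. Let $\kappa_s$ and $\tilde\kappa$ be the smallest numbers with
$$E[\|a\|^2aa^\top]\preceq\kappa_s\mu H,\qquad E[\|a\|_{H^{-1}}^2aa^\top]\preceq\tilde\kappa H.$$
Tail-averaged stochastic gradient has time constant $\kappa_s$ [9]. The accelerated method of Jain et al. [8] has time constant $\sqrt{\kappa_s\tilde\kappa}$; see also [12]. Its variance is $O(\sigma^2d/t)$ when $\operatorname{Cov}(\epsilon_x)\preceq\sigma^2H$. For $W=H$ we have $\chi_0\le\tilde\kappa$ and $\chi_1\le\kappa_s$, so these two rates correspond to $\chi_1$ and $\sqrt{\chi_0\chi_1}$ in (3).

Other work assumes $E\|\Xi_xu\|^2\le\zeta^2\|u\|^2$. ROOT-SGD [11] reaches the Cramér–Rao value with leading constant one, without acceleration and with two gradients per sample. Jiang and Pananjady [10] reach $O(V/t)$ once $t$ exceeds $\sqrt\kappa+\zeta^2/\mu^2$, up to logarithms. They also allow other inner products; we compare all methods in the same geometry, without a preconditioner. For $W=I$, their parameter satisfies $\zeta^2/\mu^2\ge\chi_1$. Both papers also treat non-quadratic functions, which we do not.

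Yarotsky [17] showed that long-memory methods of fractional order between gradient descent and heavy ball can accelerate despite sampling noise. He obtains asymptotic power-law rates for power-law spectra using infinite memory, and constructs finite-memory approximations. The quantity $\operatorname{tr}H^{1/2}/\sqrt\mu$ also appears in work on zeroth-order methods [18].

### 2.3 Momentum and noise

The following picture is only motivation; Lemma A.2 gives the precise statement we use. Suppose a method contracts at speed $\nu$ in the flattest direction. In a direction of curvature $h=\mu y$, it passes some fraction $\nu\phi(y)$ of the variance of $h^{-1}\times\text{noise}$ on to the iterates. The feedback loop is stable if these fractions, weighted by the noise in the Hessians, add up to less than one.

For stochastic gradient and heavy ball, $\phi(y)\asymp y$, which leads to $\chi_1$. With two time scales in ratio $c$, we get $\phi(y)\asymp c+y/c$, which leads to $\sqrt{\chi_0\chi_1}$. The lower envelope of these lines is $2\sqrt y$, and each line touches it at a single curvature. Using all dyadic time scales follows the envelope everywhere, at the price of one logarithm.

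## 3 Converging optimization through transport and multiscale momentum

### 3.1 Transport from an anchor

Let $\widehat g$ be the average of $m$ sample gradients at an anchor $\theta$. Given a new sample $x$, we estimate the gradient at another point $y$ with the formula of [1]:
$$\widetilde g=\Big(1-\frac1m\Big)\widehat g+\frac1m\,g\big(\theta+m(y-\theta),x\big).$$
Write $\epsilon(\theta,x)=g(\theta,x)-\nabla f(\theta)$ and $\bar\epsilon=\widehat g-\nabla f(\theta)$. Under Assumption 2.1,
$$\widetilde g=\nabla f(y)+\Big(1-\frac1m\Big)\bar\epsilon+\Xi_x(y-\theta)+\frac1m\epsilon(\theta,x).\tag{5}$$
The extrapolation divides the new additive noise by $m$ and does not amplify the noise in the Hessian.

### 3.2 Combining multiscale momentum and transport

The time constant of our method is
$$N=\sqrt\kappa+\min\big\{\chi_{1/2}\log(e\kappa),\ \sqrt{\chi_0\chi_1}\big\}.\tag{6}$$
Given $\rho\in(0,1/4]$, set
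$$\delta=\frac{\rho^2}{24},\qquad \nu=\frac{\delta}{306N},\qquad \alpha=\frac{\nu^2}{\mu},\qquad n=\Big\lceil\frac3{\nu\delta}\Big\rceil,\qquad m=\Big\lceil\frac n\rho\Big\rceil .$$
The buffers are indexed by $k=0,\dots,K$, where $K=\lfloor\log_2\sqrt\kappa\rfloor$. Their momentum parameters are
$$\beta_k=\frac{1-\gamma_k}{1+\gamma_k},\qquad\gamma_k=2^k\nu .$$

They are mixed by a probability vector $q$. Half of its mass goes to $k=0$. If the first term attains the minimum in (6), the other half is spread uniformly over $0,\dots,K$. Otherwise it goes to $k^*=\lfloor\log_2\sqrt{\chi_1/\chi_0}\rfloor$, which lies in $\{0,\dots,K\}$ by (3).

**Algorithm 1 (Multiscale IGT).** Starting from $\theta_0$, run the following stage for $j=0,1,\dots$

1. Let $\widehat g$ be the average of $m$ fresh gradients at $\theta_j$. Set $y_0=\theta_j$, and $v^k_{-1}=0$ for all $k$.
2. For $i=0,\dots,n-1$, draw a fresh sample $x_i$ and set
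$$\begin{aligned}
\widetilde g_i&=(1-\tfrac1m)\,\widehat g+\tfrac1m\,g\big(\theta_j+m(y_i-\theta_j),x_i\big),\\
v_i^k&=\beta_kv_{i-1}^k+(1+\beta_k)\,\widetilde g_i\qquad(k=0,\dots,K),\\
y_{i+1}&=y_i-2\alpha\textstyle\sum_kq_kv_i^k .
\end{aligned}$$
3. Set $\theta_{j+1}=\frac1n\sum_{i<n}y_i$.

After $t$ samples, $J=\lfloor t/(m+n)\rfloor$ stages are complete. Once $\rho J\ge1$, let $J_0$ be the power of two in $(\rho J/2,\rho J]$. The estimate is the tail average
$$\widehat\theta_t=\frac1{J-J_0}\sum_{j=J_0+1}^J\theta_j .$$
Only partial sums at the last $O(\log(1/\rho))$ powers of two are needed to maintain it. The method therefore stores $K+O(\log(1/\rho))$ vectors. It does not use $V$, the initial error or the horizon.

**Proposition 3.1.** *For every $\eta\in(0,1]$ there are $\rho$ and $C_\eta$, depending only on $\eta$, with the following property. Under Assumption 2.1, for every $t\ge C_\eta N$, Algorithm 1 satisfies*
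$$E\|\widehat\theta_t-\theta^*\|_W^2\le\exp\Big(-\frac{t}{C_\eta N}\Big)\|\theta_0-\theta^*\|_W^2+(1+\eta)\frac Vt .$$

The proof is in Appendix A. It remains valid if $N$ is replaced by an upper bound, both in the algorithm and in the statement. The result compares with earlier bounds as follows.

- **Equal Hessians.** With $W=I$ we have $N=\sqrt\kappa$ and $V\le dB/\mu^2$. In (1), the time constant $\kappa$ becomes $C_\eta\sqrt\kappa$, and the factor $(2+2\log\kappa)^2$ becomes $1+\eta$.
- **Least squares.** With $W=H$ and $L=\|H\|$, we have $N\le2\sqrt{\kappa_s\tilde\kappa}$ for every input distribution. The variance is $(1+\eta)V/t$ even if the model is misspecified.
- **The noise model of [10].** With $W=I$ we have $N\le\sqrt\kappa+\zeta^2/\mu^2$, with no logarithmic factor.

## 4 Optimality of the rate

The logarithm in (6) might look like an artifact of sharing a budget among $K+1$ buffers. It is in fact necessary.

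An *algorithm* here chooses each query point, and its output, as a measurable function of a random seed and the earlier answers. Each query returns the gradient of a fresh sample. There is no restriction on memory, on computation or on where the queries lie.

**Proposition 4.1.** *There are universal constants $c,C>0$ with the following property. Take $W=H$, and let $\kappa=L/\mu\ge2$, $\chi>0$ and $t\ge1$. There are a dimension, a batch size and a distribution over Gaussian least squares problems satisfying*
$$\mu I\preceq H\preceq LI,\qquad \chi_{1/2}\le\chi,\qquad V=0,\qquad\|\theta_0-\theta^*\|_H=1,$$
*such that the output $\widehat\theta$ of any algorithm making $t$ queries satisfies, with probability at least $1/2$,*
$$\|\widehat\theta-\theta^*\|_H^2\ge c\,\exp\Big(-\frac{Ct}{\sqrt\kappa+\chi\log(e\kappa)}\Big).$$

The proof is in Appendix B. The term $\sqrt\kappa$ is classical [14]; see [5] for randomized algorithms. The new part is the term $\chi\log(e\kappa)$. Together, the two propositions show that the minimax time constant for the excess loss, over problems with $\chi_{1/2}\le\chi$, is
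$$\Theta\big(\sqrt\kappa+\chi\log\kappa\big).$$

## 5 Impact on Gaussian least squares

For $b=1$, formula (4) gives
$$N=O\Big(\frac{\operatorname{tr}H^{1/2}}{\sqrt\mu}\log(e\kappa)\Big),\qquad\text{whereas}\qquad\sqrt{\kappa_s\tilde\kappa}\asymp\sqrt{\frac{d\operatorname{tr}H}{\mu}} .$$
Up to the logarithm, the gain is the slack in the inequality $\operatorname{tr}H^{1/2}\le\sqrt{d\operatorname{tr}H}$. This slack is large when the spectrum decays. For eigenvalues $j^{-2}$, $j=1,\dots,d$, the bounds have the following orders.

| Method | Time constant | Memory and work per sample |
|---|---|---|
| Tail-averaged stochastic gradient [9] | $d^2$ | $d$ |
| Accelerated stochastic gradient [8] | $d^{3/2}$ | $d$ |
| Algorithm 1 | $d\log^2d$ | $d\log d$ |

For comparison, $d$ observations are needed to identify $\theta^*$ even without label noise.

## 6 Conclusion and open questions

A linearly decaying bias and an $O(1/t)$ variance can be obtained by transport without equal Hessians. With momentum at all time scales, the variance is nearly efficient and the linear rate is optimal up to a constant factor in the exponent.

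The constants in our proof are large, and we report no experiments. Unlike IGT, the method needs $\mu$ and a bound on the spread of the Hessians. We do not know whether it can be made tuning-free, or whether the rate extends beyond quadratics.

The hard problems in Proposition 4.1 have a batch size proportional to the dimension. For single observations, a method with $d^2$ memory can solve the normal equations, so a matching lower bound in that case would have to restrict the algorithm.

## A Proof of Proposition 3.1

We work in an orthonormal basis that diagonalizes both $H$ and $W$. Scalar inequalities on $[\mu,L]$ then transfer to functions of $H$ in the norm $\|\cdot\|_W$. Define
$$\phi(y)=\Big(\sum_kq_k\frac{2^k}{y+4^k}\Big)^{-1},\qquad\Phi=\phi(H/\mu).$$

**Lemma A.1 (Choice of the weights).** *For $y\in[1,\kappa]$ we have $2\sqrt y\le\phi(y)\le4\kappa$. Moreover, for all $u$,*
$$E\|\Phi^{1/2}H^{-1}\Xi_xu\|_W^2\le6N\|u\|_W^2 .$$

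*Proof.* The lower bound follows from $y+4^k\ge2^{k+1}\sqrt y$. Keeping one term of the sum gives
$$\phi(y)\le q_k^{-1}(2^{-k}y+2^k)\qquad\text{whenever }q_k>0.$$
Taking $k=0$ gives $\phi(y)\le4\kappa$.

For the uniform weights, take $k=\lfloor\log_2\sqrt y\rfloor$. Then $\phi(y)\le5(K+1)\sqrt y\le5\log(e\kappa)\sqrt y$. By (2), the expectation is at most $5\chi_{1/2}\log(e\kappa)\|u\|_W^2$.

For the other weights, take $k=k^*$. The expectation is at most
$$2(2^{-k^*}\chi_1+2^{k^*}\chi_0)\|u\|_W^2\le6\sqrt{\chi_0\chi_1}\,\|u\|_W^2.\qquad\square$$

**Lemma A.2 (Bias and noise of multiscale momentum).** *Suppose the updates of $v^k$ and $y$ in Algorithm 1 receive $\widetilde g_i=H(y_i-y^*)+e_i$, for some vectors $y^*$ and $e_i$. Then $u_i=y_i-y^*$ satisfies*
$$u_i=P_i(H)u_0-\sum_{j<i}G_{i-j}(H)H^{-1}e_j,$$
*where $P_i$ and $G_i$ are deterministic scalar functions such that, for $h\in[\mu,L]$,*
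$$\sum_{i\ge0}P_i(h)^2\le\frac3\nu,\qquad\sum_{i\ge1}G_i(h)^2\le17\,\nu\,\phi(h/\mu).$$

*Proof.* Fix a direction with eigenvalue $h$ and put $a=\alpha h$. Then $\nu^2\le a\le\nu^2\kappa\le1/2$.

*Generating functions.* Write $\mathbf u=\sum_iu_iw^i$, and similarly for other sequences. The updates give
$$(1-w)\mathbf u=u_0-2\alpha w\sum_kq_k\frac{1+\beta_k}{1-\beta_kw}\,(h\mathbf u+\mathbf e).$$
Substitute $s=(1-w)/(1+w)$, which maps the unit disc onto the right half-plane. Then
$$\frac{1+\beta_k}{1-\beta_kw}=\frac{1+s}{s+\gamma_k},\qquad\frac1{1-w}=\frac{1+s}{2s},\qquad\frac w{1-w}=\frac{1-s}{2s}.$$
Define
$$Y(s)=\sum_k\frac{q_k}{s+\gamma_k},\qquad Z=\frac1Y,\qquad D(s)=Z(s)+a\Big(\frac1s-s\Big).$$
Solving for $\mathbf u$ gives $\mathbf u=\mathbf Pu_0-\mathbf G\,\mathbf e/h$, where
$$\mathbf P=\frac{(1+s)Z}{2sD},\qquad\mathbf G=\frac{a(1-s^2)}{sD}.$$
Since $\mathbf G$ vanishes at $w=0$, this is the stated representation.

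*Stability.* For $\operatorname{Re}s\ge0$, we have $\operatorname{Re}Y>0$. Using $\gamma_k\ge\nu$ and Jensen's inequality,
$$\operatorname{Re}Y\ge(\operatorname{Re}s+\nu)\sum_k\frac{q_k}{|s+\gamma_k|^2}\ge(\operatorname{Re}s+\nu)|Y|^2 .$$
Hence $\operatorname{Re}Z\ge\operatorname{Re}s+\nu$, and $\operatorname{Re}D\ge\nu$ for $s\ne0$. Also $sD\to a$ as $s\to0$, and $D/s\to1-a$ as $s\to\infty$. So $\mathbf P$ and $\mathbf G$ are rational functions with no pole in $|w|\le1$.

From now on, functions are evaluated at $s=\mathrm i\omega$ and integrals run over $\omega\in\mathbb R$. Parseval's identity gives
$$\sum_iP_i^2=\frac1\pi\int\frac{|Z|^2}{4\omega^2|D|^2}\,d\omega,\qquad\sum_iG_i^2=\frac{a^2}\pi\int\frac{1+\omega^2}{\omega^2|D|^2}\,d\omega.\tag{7}$$
The functions $1/D(s)$ and $1/D(1/s)$ are holomorphic on the closed right half-plane. At infinity they are asymptotic to $1/((1-a)s)$ and $1/(as)$ respectively. Cauchy's theorem on large half-discs gives
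$$\frac1\pi\int\frac{\operatorname{Re}D}{|D|^2}\,d\omega=\frac1{1-a},\qquad\frac1\pi\int\frac{\operatorname{Re}D}{\omega^2|D|^2}\,d\omega=\frac1a.\tag{8}$$
The second identity uses the change of variable $\omega\mapsto-1/\omega$.

*Bias.* The terms of $Y(\mathrm i\omega)$ all lie in one quadrant, so $|Y|$ is at least the modulus of the term $k=0$. Since $q_0\ge1/2$ and $\gamma_k\ge\gamma_0=\nu$,
$$\omega^2+\nu^2\le|Z|^2\le4(\omega^2+\nu^2).\tag{9}$$
Combining (7)–(9) with $\operatorname{Re}D\ge\nu$ gives
$$\sum_iP_i^2\le\frac1\nu\Big(\frac1{1-a}+\frac{\nu^2}a\Big)\le\frac3\nu .$$

*Noise.* Write $\phi=\phi(h/\mu)$. For $\omega^2\ge a/8$, (9) gives
$$\operatorname{Re}D=|Z|^2\operatorname{Re}Y\ge\sum_kq_k\frac{\gamma_k\omega^2}{\omega^2+\gamma_k^2}\ge\frac a8\sum_kq_k\frac{\gamma_k}{a+\gamma_k^2}=\frac a{8\nu\phi}.$$
By (8), these frequencies contribute at most
$$8a\nu\phi\Big(\frac1a+\frac1{1-a}\Big)\le16\nu\phi$$
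to $\sum_iG_i^2$.

For $\omega^2<a/8$, (9) gives $|\omega\operatorname{Im}Z|=|Z|^2|\omega\operatorname{Im}Y|\le4\omega^2\le a/2$. Since $\omega\operatorname{Im}D=\omega\operatorname{Im}Z-a-a\omega^2$, we get $|\omega D|\ge a/2$. These frequencies contribute at most
$$\frac4\pi\cdot\frac{17}{16}\cdot2\sqrt{a/8}\le\sqrt a=\nu\sqrt{h/\mu}\le\nu\phi,$$
where the last step is Lemma A.1. Adding the two contributions finishes the proof. $\square$

**Lemma A.3 (One stage).** *Start a stage at a deterministic point $\theta=\theta^*+\Delta$, and let $\theta^*+\Delta^+$ be its result. Then*
$$\big(E\|\Delta^+\|_W^2\big)^{1/2}\le\rho\|\Delta\|_W+(1+\rho)\sqrt{V/m}.$$
*Moreover $E\Delta^+=A\Delta$, where $A=\frac1n\sum_{i<n}P_i(H)$ has operator norm at most $\rho$ for $\|\cdot\|_W$.*

*Proof.* By (5), Lemma A.2 applies with
$$y^*=\theta^*-\Big(1-\frac1m\Big)H^{-1}\bar\epsilon,\qquad e_i=\Xi_{x_i}u_i-\Xi_{x_i}u_0+\frac1m\epsilon(\theta,x_i).$$
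Each $e_i$ is centered given $\widehat g$ and the earlier samples. All second moments are finite because the samples are independent.

Let $S^2=E\|H^{-1}\epsilon(\theta,x)\|_W^2$. Since $\epsilon(\theta,x)=\epsilon_x+\Xi_x\Delta$ and $\chi_0\le N$,
$$S\le\sqrt V+\sqrt N\|\Delta\|_W.$$
We also have $Ey^*=\theta^*$ and $E\|y^*-\theta^*\|_W^2\le S^2/m$. Therefore
$$U_0:=E\|u_0\|_W^2\le\|\Delta\|_W^2+S^2/m.$$

Put $U=\frac1n\sum_{i<n}E\|u_i\|_W^2$. The terms in the representation of $u_i$ are orthogonal in $L^2$. Lemmas A.2 and A.1 give
$$\begin{aligned}
U&\le\frac{3U_0}{\nu n}+\frac{17\nu}n\sum_{i<n}E\|\Phi^{1/2}H^{-1}e_i\|_W^2\\
&\le\frac{3U_0}{\nu n}+51\nu\Big(6NU+6NU_0+\frac{4\kappa S^2}{m^2}\Big).
\end{aligned}$$
Our parameters satisfy
$$\frac3{\nu n}\le\delta,\qquad306\nu N=\delta,\qquad\frac{204\nu\kappa}m\le68\nu^2\kappa\delta\le\delta.$$
Thus $U\le\delta U+2\delta U_0+\delta S^2/m$, and so
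$$U\le6\delta\Big(\|\Delta\|_W^2+\frac{S^2}m\Big)=\frac{\rho^2}4\Big(\|\Delta\|_W^2+\frac{S^2}m\Big).$$

Now $\Delta^+=\frac1n\sum_{i<n}u_i+(y^*-\theta^*)$. By convexity and Minkowski's inequality,
$$\big(E\|\Delta^+\|_W^2\big)^{1/2}\le\frac\rho2\|\Delta\|_W+\Big(1+\frac\rho2\Big)\frac S{\sqrt m}.$$
The first claim follows from the bound on $S$, since $\sqrt{N/m}\le\delta$ and $2\delta\le\rho/2$.

Finally, $Eu_0=\Delta$ gives $E\Delta^+=A\Delta$. By Cauchy–Schwarz, the eigenvalues of $A$ have modulus at most $\sqrt{3/(\nu n)}\le\rho$. $\square$

*Proof of Proposition 3.1.* Let $\Delta_j=\theta_j-\theta^*$ and $R_j=(E\|\Delta_j\|_W^2)^{1/2}$. Applying Lemma A.3 conditionally gives $R_{j+1}\le\rho R_j+(1+\rho)\sqrt{V/m}$. Assume $J\ge1/\rho$. For $j\ge J_0$,
$$R_j\le\bar R:=\rho^{J_0}R_0+\frac{1+\rho}{1-\rho}\sqrt{V/m}.$$

The vectors $\xi_j=\Delta_j-A\Delta_{j-1}$ are martingale differences, with $E\|\xi_j\|_W^2\le R_j^2$. We have
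$$\sum_{j=J_0+1}^J\Delta_j=\Big(\sum_{k=1}^{J-J_0}A^k\Big)\Delta_{J_0}+\sum_{j=J_0+1}^J\Big(\sum_{k=0}^{J-j}A^k\Big)\xi_j .$$
Orthogonality and $J-J_0\ge(1-\rho)J$ give
$$E\|\widehat\theta_t-\theta^*\|_W^2\le\frac{(\rho^2+J-J_0)\bar R^2}{(1-\rho)^2(J-J_0)^2}\le\frac{(1+\rho^2)\bar R^2}{(1-\rho)^3J}.$$
Expand $\bar R^2$ using $(x+y)^2\le(1+1/\rho)x^2+(1+\rho)y^2$. Since $1/J\le\rho$ and $t\le(J+1)(m+n)\le(1+\rho)^2Jm$, we obtain
$$E\|\widehat\theta_t-\theta^*\|_W^2\le\frac{(1+\rho^2)(1+\rho)}{(1-\rho)^3}\,\rho^{2J_0}R_0^2+\frac{(1+\rho)^6}{(1-\rho)^5}\,\frac Vt .$$

Choose $\rho\le1/4$ so that the coefficient of $V/t$ is at most $1+\eta$. The coefficient of $R_0^2$ is at most $4\cdot16^{-J_0}\le e^{-J_0}$, and
$$J_0>\frac{\rho J}2\ge\frac{\rho t}{4(m+n)}.$$
Finally, $m+n\le C\rho^{-5}N$ for a universal $C$. Taking $C_\eta$ to be a large multiple of $\rho^{-6}$ ensures both $J\ge1/\rho$ and the stated exponent. $\square$

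## B Proof of Proposition 4.1

Notation introduced in this appendix is local to it. We take $\theta_0=0$ and $T=t+1$. The queries are $z_1,\dots,z_t$, the output is $z_T$, and $\ell_i=\|z_i-\theta^*\|_H^2$.

For a strictly lower triangular $T\times T$ matrix $A$ and $z\in\mathbb C$, define
$$P(z)=(I+zA)^{-1}\mathbf 1,\qquad M(z)=zA(I+zA)^{-1}.$$
Each coordinate $P_i$ is a polynomial of degree at most $t$ with $P_i(0)=1$. Also $P(z)=\mathbf 1-M(z)\mathbf 1$.

The first lemma shows that, in high dimension, any algorithm obeys the error recursion of a linear method. It uses the rotation argument behind the block Krylov reduction of [4].

**Lemma B.1 (Reduction to linear methods).** *Let $h_l\in[\mu,L]$ be finitely many distinct numbers, let $(p_l)$ be a probability vector, and let $w_l>0$ satisfy $\sum_lw_l\sqrt{h_l/\mu}<\chi$. There is a distribution over problems satisfying the constraints of Proposition 4.1 with the following property. For every algorithm, with probability at least $1/2$, some real strictly lower triangular $A$ satisfies*
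$$\ell_i\ge\frac12\sum_lp_lP_i(h_l)^2+\frac14\sum_lw_l\sum_{j<i}M_{ij}(h_l)^2\ell_j\qquad(i=1,\dots,T).\tag{10}$$

*Proof. The problems.* Take a large batch size $b$. Let $\Lambda$ be diagonal, with eigenvalue $h_l$ of multiplicity $d_l=\lceil bw_l\rceil$. Let $\Pi_l$ be the projection onto that eigenspace and $e_l$ a unit vector in it. Put $\vartheta=\sum_l\sqrt{p_l/h_l}\,e_l$.

Draw a uniformly random orthogonal matrix $O$. Take $H=O\Lambda O^\top$, $\theta^*=O\vartheta$, and no label noise. Then $\|\theta^*\|_H=1$ and $V=0$. For large $b$, the dimension $d$ exceeds $2T$, and (4) gives $\chi_{1/2}\le\chi$.

Put $u_i=O^\top z_i-\vartheta$, so that $\ell_i=\|\Lambda^{1/2}u_i\|^2$. The $i$-th answer can be realized as $Og_i$, where
$$g_i=\tfrac1b\Lambda^{1/2}X_i^\top X_i\Lambda^{1/2}u_i.$$
Here the $X_i$ are $b\times d$ standard Gaussian matrices, independent of each other and of $O$.

*Revealing the rotation.* Condition on the seed of the algorithm. Say that $O$ is *exposed on* a subspace $S$ if two conditions hold given the information revealed so far: $S$ and $O|_S$ are known, and $O$ is uniform among orthogonal maps with that restriction. Invariance of Haar measure gives two facts.

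- If $v\perp OS$ is a known unit vector, then $O^\top v$ is uniform on the unit sphere of $S^\perp$. Revealing it exposes $O$ on $S+\mathbb RO^\top v$.
- If $g$ is a known vector, revealing $Og$ exposes $O$ on $S+\mathbb Rg$.

Start with $S=\{0\}$. At step $i$ the point $z_i$ is known. Choose a unit vector $v\perp OS$ with $z_i\in OS+\mathbb Rv$. Reveal $O^\top v$ and a fresh standard Gaussian vector $\gamma$, and set
$$\xi_i'=\Pi_S\gamma+\|\Pi_{S^\perp}\gamma\|\,O^\top v .$$
Given the past, $\xi'_i$ is standard Gaussian. The exposed subspace becomes $S+\mathbb R\xi'_i$, and it contains $O^\top z_i$. If $i\le t$, we next reveal $X_i$, which does not change the conditional law of $O$, and then the answer $Og_i$. By induction,
$$O^\top z_i\in\operatorname{span}(\xi_1',\dots,\xi_i',g_1,\dots,g_{i-1}).\tag{11}$$

*The noise.* Let $\hat u$ be the unit vector along $\Lambda^{1/2}u_i$, chosen arbitrarily if $u_i=0$. Put $r=X_i\hat u$. Then
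$$X_i^\top r=\|r\|^2\hat u+\Pi_{\hat u^\perp}X_i^\top r.$$
Given the past, $\Pi_{\hat u^\perp}X_i^\top r/\|r\|$ is standard Gaussian on $\hat u^\perp$ and independent of $r$. Add $\gamma_0\hat u$ to it, with a fresh $\gamma_0\sim N(0,1)$, to obtain a standard Gaussian vector $\xi_i$. Then
$$g_i=c_i\Lambda u_i+s_i\sqrt{\ell_i}\,\Lambda^{1/2}\xi_i,\qquad c_i=\frac{\|r\|^2-\gamma_0\|r\|}b,\quad s_i=\frac{\|r\|}b.\tag{12}$$

The vectors $\xi_1',\xi_1,\xi_2',\dots,\xi_T'$ are each standard Gaussian given the preceding ones, so they are independent. The law of $(c_i,s_i)$ depends only on $b$. By the law of large numbers and a union bound, the following hold together with probability at least $1/2$ once $b$ is large, uniformly over algorithms:

- for every $i\le t$, we have $c_i\ne0$ and $s_i^2/c_i^2\ge1/(2b)$;
- for every $l$, the Gram matrix of $e_l$, the vectors $\Pi_l\xi_j/\sqrt{d_l}$ and the vectors $\Pi_l\xi_j'/\sqrt{d_l}$ is at least $I/2$.

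*The recursion.* On this event, (11) provides numbers $A_{ij}$ such that
$$u_i=-\vartheta-\sum_{j<i}A_{ij}\,g_j/c_j$$
modulo the span of the $\xi_j'$. Substitute (12), project onto the $l$-th eigenspace, and solve the triangular system. Modulo the span of the $\Pi_l\xi_j'$, this gives
$$\sqrt{h_l}\,\Pi_lu_i=-\sqrt{p_l}\,P_i(h_l)\,e_l-\sum_{j<i}M_{ij}(h_l)\frac{s_j}{c_j}\sqrt{\ell_j}\,\Pi_l\xi_j .$$
Take squared norms and use the bound on the Gram matrix, together with $d_ls_j^2/c_j^2\ge w_l/2$. Summing over $l$ gives (10). $\square$

**Lemma B.2 (Carleman's inequality [3]).** *A strictly triangular complex matrix $B$ satisfies $\|(I-B)^{-1}\|^2\le\exp(1+\|B\|_F^2)$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_T$ be the singular values of $I-B$. Their product is $1$, and their squares sum to $T+\|B\|_F^2$. Hence
$$\sigma_T^{-2}=\prod_{i<T}\sigma_i^2\le\exp\sum_{i<T}(\sigma_i^2-1)\le\exp(1+\|B\|_F^2).\qquad\square$$

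The next lemma is the source of the logarithm. It bounds a polynomial at $0$ by its values on a curve that, on average, stays close to $[\mu,L]$.

**Lemma B.3 (A curve near the spectrum).** *There is a universal constant $C_0$ with the following property. For every $\kappa\ge2$, there are a bounded complex random variable $F$ and a random variable $h$ taking finitely many values in $[\mu,L]$ such that*

1. *$\log|Q(0)|\le E\log|Q(F)|$ for every polynomial $Q$;*
2. *$E\big[\,|1-F/h|^2\sqrt{h/\mu}\,\big]\le\mathcal J:=C_0/\log(e\kappa)$.*

*Proof.* For $\operatorname{Re}s>-1$, define the holomorphic functions
$$\lambda(s)=\int_1^{\sqrt\kappa}\frac{dr}{s+r},\qquad\psi(s)=\frac{s\,\lambda(s)^2}{\lambda(1)^2}.$$
Here $\lambda(1)=\log\frac{1+\sqrt\kappa}2$. If $\lambda(1)<2$, then $\kappa$ is bounded by a universal constant, and we can take $F=0$ and $h=\mu$. So assume $\lambda(1)\ge2$.

For $\operatorname{Re}s\ge0$ we have $|s+r|^2\ge2|s|r$, which gives $|s||\lambda(s)|^2\le2\sqrt\kappa$. Thus $|\psi|\le\sqrt\kappa/2$ on the closed right half-plane. Let $\omega$ be a standard Cauchy variable, and put
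$$F=\mu\big(1-\psi(\mathrm i\omega)^2\big),\qquad h=\mu\big(1+|\psi(\mathrm i\omega)|^2\big)\in[\mu,L].$$
The function $s\mapsto Q(\mu(1-\psi(s)^2))$ is bounded and holomorphic on the half-plane, and equals $Q(0)$ at $s=1$. The law of $\mathrm i\omega$ is the harmonic measure of the half-plane seen from $1$. Subharmonicity of the logarithm of the modulus gives the first claim.

For the second claim, note that $h-F=2\mu\psi\operatorname{Re}\psi$ and
$$\operatorname{Re}\psi(\mathrm i\omega)=-\frac{2\omega\operatorname{Re}\lambda\operatorname{Im}\lambda}{\lambda(1)^2}.$$
Therefore, for $\omega\ne0$,
$$|1-F/h|^2\sqrt{h/\mu}\le\frac{4(\operatorname{Re}\psi)^2}{|\psi|}\le\frac{16\,|\omega|\,(\operatorname{Im}\lambda)^2}{\lambda(1)^2}.$$
Moreover,
$$|\operatorname{Im}\lambda(\mathrm i\omega)|=\int_1^{\sqrt\kappa}\frac{|\omega|\,dr}{\omega^2+r^2}\le\min\Big\{\frac\pi2,\frac{\sqrt\kappa}{|\omega|}\Big\}.$$
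Splitting the expectation at $|\omega|=\sqrt\kappa$ gives
$$E\big[|\omega|(\operatorname{Im}\lambda)^2\big]\le\frac\pi4\log(1+\kappa)+\frac1\pi.$$
Since $\lambda(1)\asymp\log(e\kappa)$, the expectation in the second claim is $O(1/\log(e\kappa))$.

Finally, round $h$ to a fine finite grid in $[\mu,L]$. By uniform continuity, this changes the expectation by arbitrarily little. $\square$

*Proof of Proposition 4.1.* We treat separately the two possible dominant terms.

*Case 1: $\chi\log(e\kappa)\ge\sqrt\kappa$.* Take $(F,h)$ from Lemma B.3 and put $\zeta=1-F/h$. Let $h_l$ be the values of $h$ and $p_l$ their probabilities. By the second claim of that lemma, we can choose positive numbers $w_l$ with
$$w_l\ge\frac\chi{2\mathcal J}\,E\big[|\zeta|^2\mathbf 1_{h=h_l}\big],\qquad\sum_lw_l\sqrt{h_l/\mu}<\chi .$$
Apply Lemma B.1 and fix an outcome for which (10) holds. From here on, $A$ and the $\ell_i$ are fixed, and expectations are over $(F,h)$ only.

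All the $\ell_i$ are positive. Indeed, at a first index with $\ell_i=0$, (10) would force the $i$-th row of every $M(h_l)$ to vanish. Then $P_i(h_l)=1$ for all $l$, and (10) would give $\ell_i\ge1/2$.

Let $R=\operatorname{diag}(\sqrt{\ell_i})$, and define
$$y(z)=R^{-1}P(z),\qquad B=R^{-1}M(h)R.$$
Write $B_i$ for the $i$-th row of $B$. Dividing (10) by $\ell_i$ gives, for every $i$,
$$E\,y_i(h)^2\le2,\qquad E\big[|\zeta|^2\|B_i\|^2\big]\le\tau:=8\mathcal J/\chi.\tag{13}$$

The identity $I+FA=(I+hA)(I-\zeta M(h))$ gives $y(F)=(I-\zeta B)^{-1}y(h)$. In particular,
$$y_T(F)=y_T(h)+\zeta B_T\,y(F).$$
By Cauchy–Schwarz and then Lemma B.2,
$$\begin{aligned}
|y_T(F)|^2&\le\big(1+T|\zeta|^2\|B_T\|^2\big)\Big(y_T(h)^2+\frac{\|y(F)\|^2}T\Big)\\
&\le\exp\big(1+T|\zeta|^2\|B_T\|^2+|\zeta|^2\|B\|_F^2\big)\Big(y_T(h)^2+\frac{\|y(h)\|^2}T\Big).
\end{aligned}$$
Now $y_T$ is a polynomial with $y_T(0)=\ell_T^{-1/2}$. The first claim of Lemma B.3, Jensen's inequality and (13) give
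$$\log\frac1{\ell_T}\le E\log|y_T(F)|^2\le1+2T\tau+\log4 .$$
Since $T\le2t$, we conclude that
$$\ell_T\ge\frac1{4e}\exp\Big(-\frac{32\,C_0\,t}{\chi\log(e\kappa)}\Big).$$

*Case 2: $\chi\log(e\kappa)<\sqrt\kappa$.* We use the classical Chebyshev argument. Let $\mathcal T_t$ be the Chebyshev polynomial of degree $t$, and let
$$Q(h)=\mathcal T_t\Big(\frac{L+\mu-2h}{L-\mu}\Big).$$
Let $h_0<\dots<h_t$ be its extremal points in $[\mu,L]$, so that $Q(h_l)=(-1)^l$. Let $\mathcal L_l$ be the Lagrange basis for these points. The sign of $\mathcal L_l(0)$ is $(-1)^l$, so $\sum_l|\mathcal L_l(0)|=Q(0)$.

Apply Lemma B.1 with $p_l=|\mathcal L_l(0)|/Q(0)$ and sufficiently small $w_l>0$. Interpolation gives
$$1=P_T(0)\le Q(0)\sum_lp_l|P_T(h_l)|.$$
By (10) and Cauchy–Schwarz,
$$\ell_T\ge\frac1{2Q(0)^2}\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}\ge\frac12e^{-C_1t/\sqrt\kappa},$$
where $C_1$ is universal because $\kappa\ge2$.

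In each case the denominator in the exponent is at least half of $\sqrt\kappa+\chi\log(e\kappa)$, which proves the proposition. $\square$
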